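\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Schw}{\operatorname{Schw}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Likelihood Characterization of the Schulze Winner Set
and a Linear-Time Method for Sorted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{FGN2026} show that the elimination procedure SuccessiveDicut returns
the Schulze winner set. We strengthen this equivalence in two ways.
First, we identify every round of the procedure in Condorcet's jury model,
for any fixed voter competence $p\in(1/2,1)$. Score each candidate by the
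most probable arborescence of pairwise propositions rooted at it. The Schulze
winners of a profile are exactly the candidates that can have the top score
in large electorates approaching that profile, and the majority margin at
which any other candidate is eliminated is the best exponential rate at which
its relative shortfall can vanish. For fixed electorates we find the exact
competence that forces every top scorer to be a Schulze winner. If all margins
are distinct and $p\ge0.61$, the two rules coincide for any number of voters
and candidates. Second, we compute all rounds deterministically in
${\rm O}(m+e)$ time on a word RAM, for any network with $m$ candidates and
$e$ arcs sorted by weight.
\end{abstract}

\section{Introduction}\label{sec:intro}

Majority voting between two candidates has a statistical justification: if
voters judge independently and are right more often than not, the majority's
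choice is the more probable one. With three or more candidates, the majority
verdicts can form a cycle. \citet{Condorcet1785} responded with two ideas.
One is to adopt the most probable consistent system of propositions. The other
is to discard propositions one after another, starting from the least
supported.

These ideas have come to be associated with different rules. \citet{Young1988}
showed that the first, applied to complete rankings, gives the Kemeny--Young
rule. \citet{FGN2026} formalized the second as a procedure called
\textit{SuccessiveDicut}. Their main theorem states that the survivors of this
procedure are the winners of the \textit{Schulze rule}
\citep{Schulze2003,Schulze2011}, and they present it as a reading of Condorcet
that contrasts with the maximum-likelihood one.

We show that the two readings meet. To place a candidate above all the others,
directly or through a chain, one needs only an arborescence of propositions
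rooted at that candidate. We therefore score each candidate by the probability
of its best arborescence in Condorcet's model, where each pairwise judgment is
correct with probability $p\in(1/2,1)$.

Our main result, Theorem~\ref{thm:main}, replaces the equality of two winner
sets by the equality of three numbers attached to every candidate. The first
is the majority margin at which SuccessiveDicut eliminates it. The second is
the strength of its weakest reply to a candidate that beats it under the
Schulze rule. The third is the best exponential rate at which its score can
approach the top score in large electorates with the same limiting vote
shares. The winners are the candidates for which these numbers are infinite.

Two further theorems involve no limit. With $m$ candidates, the top scorers are
Schulze winners in every profile if and only if
$(1+(1-p)^2/p^2)^{m-2}\le2$ (Theorem~\ref{thm:threshold}). If the margins are
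all distinct and $p\ge0.61$, then for every $m$ the most probable arborescence
is obtained by Condorcet's deletion of weak propositions, skipping the
indispensable ones, and its root is the Schulze winner
(Theorem~\ref{thm:deletion}).

We also improve the method itself. A procedure that merges candidates, which we
call \textit{SuccessiveMerge}, finds all survival sets of SuccessiveDicut in
deterministic ${\rm O}(m+e)$ time on a word RAM, for any network whose $e$
arcs are sorted by weight (Theorem~\ref{thm:linear}). For $n$ ballots that each
rank at most $k$ candidates and leave the rest tied at the bottom, this gives
all Schulze winners in ${\rm O}(m\log m+nk^2)$ time, even when the majority
graph has $\Theta(m^2)$ arcs (Corollary~\ref{cor:truncated}).

Section~\ref{sec:schulze} fixes the notation. Section~\ref{sec:ML} proves the
likelihood characterization, and Section~\ref{sec:condorcet} connects it with
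Condorcet's deletion rule. Section~\ref{sec:merge} presents the algorithm.
Section~\ref{sec:discussion} treats truncated ballots and the scope of the
results. The appendices contain the data structures and the remaining proofs.

\subsection*{Related literature}
Successive elimination appears in \citet{Schulze2003} as the Schwartz set
heuristic, and it also underlies the algorithm of \citet{SVX2021}. Our
Proposition~\ref{prop:levels} is an elementary round-by-round form of the
theorem of \citet{FGN2026}. The new part of Theorem~\ref{thm:main} is its
statistical term.

Voting rules are studied as estimators by \citet{Young1988} and
\citet{CS2005}. The version of Condorcet's model used here, in which the true
comparisons need not be transitive, is analyzed by \citet{ES2014} and
\citet{APX2014}, with other estimators. Arborescences serve as certificates for
a winner in Heitzig's River method \citep{DBH2026}, which builds one greedily.
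\citet{Gori2026} studies the solution that selects the roots of the
maximum-weight arborescences of a network, and our estimator is that solution
with log-probabilities as weights. We know of no earlier derivation of the
Schulze rule from Condorcet's probabilities. The re-rooting argument is of a
kind familiar from stochastic stability \citep{FW1984,Ellison2000}, and
Lemma~\ref{lem:ballot} adapts the resolvability argument of
\citet{Schulze2011}.

As for computation, \citet{FGN2026} implement SuccessiveDicut in
${\rm O}(m^3\log m)$ time, or in $m^{8/3+{\rm o}(1)}$ time with advanced data
structures. \citet{SVX2021} find all winners in expected
${\rm O}(m^2\log^4m)$ time, and \citet{AEH2026} need expected
${\rm O}(m^2\log m)$ time per winner. These two algorithms are randomized and
do not assume sorted input. SuccessiveMerge is a variant of the cycle
contraction of \citet{CL1965} and \citet{Edmonds1967}, without their
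adjustment of weights. Our implementation borrows path growing from
\citet{GGST1986} and the initial growth of small clusters from
\citet{FW1994}.

\section{The Schulze rule and its elimination levels}\label{sec:schulze}

Let $X$ be a set of $m\ge2$ candidates. A \emph{network} $\cN=(G,w)$ consists
of a loopless directed graph $G=(X,A)$, possibly with parallel arcs, and
positive arc weights $w$. For $x\ne y$, the \emph{strength} $\tau(x,y)$ is the
maximum, over the paths from $x$ to $y$, of the smallest weight on the path.
It is $0$ if there is no path. We say that $y$ \emph{beats} $x$ if
$\tau(y,x)>\tau(x,y)$. The \emph{Schulze winner set} $F^{Schulze}(\cN)$
consists of the unbeaten candidates. Define
\[
\ell^{Schulze}(x)=\min\{\tau(x,y)\mid y\text{ beats }x\},
\qquad \min\emptyset=\infty .
\]

A \emph{profile} $P$ is a list of $n\ge1$ linear orders on $X$. Let
$\gamma(x,y)$ be the number of voters who prefer $x$ to $y$, and let
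$\mu(x,y)=\gamma(x,y)-\gamma(y,x)$ be the \emph{margin}. The pairs with
positive margin, weighted by $\mu$, form the \emph{majority margin network}
$\cN_M$. Whenever a profile is given, all network notions refer to $\cN_M$,
and we write $F^{Schulze}(P)$. Weighting by $\gamma$ gives the same winners
\citep[Proposition~1]{FGN2026}.

A \emph{maximal component} of a graph is a strongly connected component that no
arc enters. Every vertex is reachable from a maximal component. The union of
these components is the \emph{Schwartz set} $\Schw(G)$ \citep{Schwartz1972}.
Thus $x\in\Schw(G)$ if and only if $x$ reaches every vertex that reaches $x$.
For $t>0$, let $G_t$ be the graph on $X$ formed by the arcs of weight at least
$t$. Then $x\notin\Schw(G_t)$ if and only if $\tau(x,y)<t\le\tau(y,x)$ for some
$y$. Hence
\begin{equation}\label{eq:level}
\ell^{Schulze}(x)=\inf\{t>0\mid x\notin\Schw(G_t)\}.
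\end{equation}

\textbf{SuccessiveDicut} starts from the union $H$ of the maximal components of
$G$. While $H$ has an arc, it performs a round: it deletes all arcs of minimum
weight from $H$ and then keeps only the maximal components. That minimum weight
is the \emph{threshold} of the round. Put $\ell^{SD}(x)=0$ if $x$ is discarded
at the start, $\ell^{SD}(x)=t$ if $x$ is discarded in the round with threshold
$t$, and $\ell^{SD}(x)=\infty$ otherwise. The \emph{survival set} after the
round with threshold $t$ is $\{x\mid\ell^{SD}(x)>t\}$, and the output is
$F^{SD}=\{x\mid\ell^{SD}(x)=\infty\}$.

\begin{proposition}\label{prop:levels}
In every network, $\ell^{SD}=\ell^{Schulze}$ and there is a Schulze winner.
If $0<\ell^{SD}(x)<\infty$, then $\tau(x,z)\ge\ell^{SD}(x)$ for some Schulze
winner $z$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. We write $\ell(x)$ for the common
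value and call it the \emph{level} of $x$.

\section{A new estimator: the most probable arborescence}\label{sec:ML}

Regard an ordered pair $(x,y)$ as the proposition that $x$ is better than $y$.
For each two candidates, one of the two opposite propositions is true. A priori
they are equally likely, independently across pairs. Each voter reports the true
one with probability $p\in(1/2,1)$, independently across voters and pairs. Put
$\theta=p/(1-p)>1$. Given the votes, the pairs remain independent, and $(x,y)$
is true with probability
\begin{equation}\label{eq:pi}
\pi(x,y)=\frac{\theta^{\gamma(x,y)}}{\theta^{\gamma(x,y)}+\theta^{\gamma(y,x)}}
=\frac1{1+\theta^{-\mu(x,y)}} .
\end{equation}

An \emph{arborescence} with root $r$ is a minimal set $T$ of ordered pairs
through which every candidate is reachable from $r$. Its arcs may have margins
of either sign. For each $v\ne r$ it has exactly one arc $T(v)$ entering $v$.
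All its propositions are true with probability $\pi(T)=\prod_{a\in T}\pi(a)$.
Since this event has prior probability $2^{-(m-1)}$ for every $T$, its
likelihood is proportional to $\pi(T)$. Define
\[
L(x)=\max\{\pi(T)\mid T\text{ has root }x\},\qquad
\rho(x)=1-\frac{L(x)}{\max_{y}L(y)} .
\]
We call $\rho(x)$ the \emph{shortfall} of $x$. The \emph{maximum-likelihood
winner set} is $F^{ML}(P)=\{x\mid\rho(x)=0\}$.

Let $P^1,P^2,\ldots$ be profiles on $X$, and let a subscript $k$ mark the
quantities of $P^k$. The sequence \emph{approaches} $P$ if $n_k\to\infty$ and
$\mu_k/n_k\to\mu/n$. With $s_k=n_k/n$ and $-\log_\theta0=\infty$, define
\[
\ell^{ML}(x)=\sup\;\limsup_{k\to\infty}\frac{-\log_\theta\rho_k(x)}{s_k},
\]
where the supremum is over all sequences approaching $P$.

\begin{example}\label{ex:four}
Let the positive margins among four candidates be
\begin{gather*}
\mu(x_1,x_3)=14,\qquad \mu(x_2,x_3)=10,\qquad \mu(x_3,x_4)=8,\\
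\mu(x_4,x_1)=6,\qquad \mu(x_1,x_2)=4,\qquad \mu(x_4,x_2)=2 .
\end{gather*}
SuccessiveDicut discards $x_1,x_3,x_4$ at threshold $4$ and returns $x_2$.
Replicate the electorate $k$ times, with $k$ large. The most probable
arborescence is the path $x_2\to x_3\to x_4\to x_1$. The best one with root
$x_1$ is $\{(x_1,x_2),(x_1,x_3),(x_3,x_4)\}$, which has the larger sum of
margins but is less probable. Indeed,
\[
\rho_k(x_1)=1-\frac{(1+\theta^{-10k})(1+\theta^{-6k})}
{(1+\theta^{-14k})(1+\theta^{-4k})}\sim\theta^{-4k},
\]
and the rate $4$ is the level of $x_1$.
\end{example}

\subsection{Equivalence with successive elimination}

The agreement seen in the example holds in general.

\begin{theorem}\label{thm:main}
For every profile $P$, every $p\in(1/2,1)$ and every candidate $x$,
\[
\ell^{SD}(x)=\ell^{Schulze}(x)=\ell^{ML}(x).
\]
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] If $x\in F^{Schulze}(P)$, then along some sequence approaching $P$
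we have $F^{ML}(P^k)=\{x\}$ for all large $k$.
\item[(ii)] If $x\notin F^{Schulze}(P)$, then along every sequence approaching
$P$ we have $x\notin F^{ML}(P^k)$ for all large $k$.
\item[(iii)] If the Schulze winner is unique and differs from $x$, then along
every sequence approaching $P$ we have
$\rho_k(x)=\theta^{-s_k(\ell(x)+{\rm o}(1))}$.
\end{enumerate}
\end{theorem}

The proof uses an exact result for a single profile. Call $P$
\emph{$\delta$-separated}, for $\delta>0$, if any two unequal nonnegative
margins differ by at least $\delta$. Equal margins are allowed. Every profile
is $2$-separated, because all margins have the parity of $n$.

\begin{theorem}\label{thm:threshold}
If
\begin{equation}\label{eq:threshold}
(1+\theta^{-\delta})^{m-2}\le2,
\end{equation}
then $F^{ML}(P)\subseteq F^{Schulze}(P)$ for every $\delta$-separated profile
$P$ on $m$ candidates. Conversely, if $\delta$ is a positive even integer and
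\eqref{eq:threshold} fails, then the inclusion fails for some such profile.
\end{theorem}

For example, the inclusion holds for all profiles if $m\le3$, if $m=4$ and
$p\ge0.61$, or if $m\le10$ and $p\ge0.77$.

\subsection{Proofs of the two theorems}

Put $c(s)=\ln(1+\theta^{-s})$, a positive and strictly decreasing function.
Give an arc $a$ the \emph{cost} $c(a)=c(\mu(a))$. The total cost of an
arborescence $T$ is then $-\ln\pi(T)$. We call $T$ \emph{optimal} if its cost
is minimum over all roots.

\begin{lemma}\label{lem:cost}
Let $s\ge0$. Then $\theta^{-s}\ln2\le c(s)\le\theta^{-s}$. If $j$ is a
nonnegative integer with $(1+\theta^{-\delta})^j\le2$, then
$j\,c(s+\delta)\le c(s)$.
\end{lemma}

\begin{proof}
Put $u=\theta^{-s}\in(0,1]$. The first claim is $u\ln2\le\ln(1+u)\le u$. The
second is $(1+\theta^{-\delta}u)^j\le1+u$. This holds at $u=0$ and $u=1$, and
its left side is convex in $u$.
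\end{proof}

\begin{lemma}\label{lem:reroot}
Let $T$ be an arborescence with root $r$.
\begin{enumerate}
\item[(a)] Let $z_0,\ldots,z_h=r$ be distinct candidates, $h\ge1$. Replacing
$T(z_0),\ldots,T(z_{h-1})$ by the arcs of the path $z_0\to\cdots\to z_h$ gives
an arborescence with root $z_0$. The cost decreases by
\begin{equation}\label{eq:gain}
\Delta=\sum_{i=0}^{h-1}c(T(z_i))-\sum_{i=1}^{h}c(z_{i-1},z_i).
\end{equation}
\item[(b)] If $r\notin\Schw(G_t)$, then some $v\ne r$ with $\mu(T(v))<t$
reaches $r$ in $G_t$.
\item[(c)] If $T$ is optimal, then all its arcs have nonnegative margin.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Afterwards every vertex other than $z_0$ has one entering arc. Following
entering arcs backwards leads to the path, since the path contains $r$, and
then to $z_0$.

(b) Let $K$ be a maximal component of $G_t$ from which $r$ is reachable. Since
$r\notin K$, some arc $T(v)$ enters $K$. This arc is not in $G_t$.

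(c) Suppose $\mu(T(v))<0$. If $\mu(r,v)\ge0$, replace $T(v)$ by $(r,v)$.
Otherwise $\mu(v,r)>0$, and we apply (a) to the path $v\to r$. Either change
lowers the cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Assume \eqref{eq:threshold}, and let $T$ be optimal with root $r$. Suppose that
$r$ is not a Schulze winner. By \eqref{eq:level}, $r\notin\Schw(G_t)$ for some
$t>0$. Raising $t$ to the smallest weight in $G_t$, we may assume that $t$ is a
margin. Take $v$ as in Lemma~\ref{lem:reroot}(b), and put $s=\mu(T(v))$. By
Lemma~\ref{lem:reroot}(c) and separation, $0\le s\le t-\delta$. Hence, by
Lemma~\ref{lem:cost},
\[
c(s)>c(t)\qquad\text{and}\qquad c(s)\ge(m-2)c(t).
\]
Let $v=z_0,\ldots,z_h=r$ be a path in $G_t$ with the fewest arcs. Each of its
arcs costs at most $c(t)$. We show that $\Delta>0$ in \eqref{eq:gain}, which
contradicts optimality.

\smallskip\noindent\underline{Case 1: $h=1$}.
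Then $\Delta\ge c(s)-c(t)>0$.

\smallskip\noindent\underline{Case 2: $2\le h\le m-2$}.
Since $c(T(z_1))>0$, we have $\Delta>c(s)-h\,c(t)\ge0$.

\smallskip\noindent\underline{Case 3: $h=m-1\ge2$}.
The path visits every candidate, so $T(z_{h-1})=(z_i,z_{h-1})$ for some $i$.
If $i<h-2$, this arc has margin below $t$, because the path is shortest. If
$i=h$, its margin is negative. If $i=h-2$, it lies on the path. In each case
$c(T(z_{h-1}))\ge c(z_{h-2},z_{h-1})$. Cancelling these two terms gives
\[
\Delta\ge c(s)+\sum_{i=1}^{h-2}c(T(z_i))-(m-2)c(t).
\]
For $m=3$ this is $c(s)-c(t)>0$. For $m\ge4$ the sum is nonempty, so again
$\Delta>0$.

\smallskip
The profile for the converse is constructed in Appendix~\ref{app:proofs}.
\end{proof}

\begin{lemma}\label{lem:ballot}
Let $z\in F^{Schulze}(P)$. There is a sequence approaching $P$ such that $P^k$
is $k$-separated and $F^{ML}(P^k)=\{z\}$ for all large $k$.
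\end{lemma}

\begin{proof}
Let $t_1>\cdots>t_q$ be the distinct positive margins, and put $t_{q+1}=0$. By
\eqref{eq:level}, $z$ lies in a maximal component $K_j$ of $G_{t_j}$ for each
$j\le q$. Put $K_0=\{z\}$ and $K_{q+1}=X$, so that
$K_0\subseteq\cdots\subseteq K_{q+1}$.

We list the candidates, starting with $z$. For $j=1,\ldots,q$, as long as $K_j$
has an unlisted vertex, append one that is the head of an arc of $G_{t_j}$ with
a listed tail. This is possible because $K_j$ is strongly connected. Then append
the remaining candidates in any order. Let $P^k$ consist of $k^2$ copies of $P$
and $k$ voters whose ranking is this list. Then $\mu_k(a)=k^2\mu(a)+k$ if $a$
points forward in the list, and $\mu_k(a)=k^2\mu(a)-k$ otherwise. So $P^k$ is
$k$-separated, and the sequence approaches $P$.

Let $y\in K_j\setminus K_{j-1}$. Every ordered pair entering $K_{j-1}$ points
backward and has margin at most $t_j$ in $P$. Thus
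$\tau_k(y,z)\le\max\{0,k^2t_j-k\}$. On the other hand, $z$ reaches $y$ by
forward pairs of margin at least $t_j$ in $P$. For $j\le q$ this follows from
the construction. For $j=q+1$ the pair $(z,y)$ suffices, since $(y,z)$ enters
$K_q$. Thus $\tau_k(z,y)\ge k^2t_j+k$, and $z$ beats $y$ in $P^k$.

Hence $z$ is the only Schulze winner of $P^k$. For large $k$, condition
\eqref{eq:threshold} holds with $\delta=k$, and Theorem~\ref{thm:threshold}
applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first equality is Proposition~\ref{prop:levels}. Lemma~\ref{lem:ballot}
gives (i), and hence $\ell^{ML}(x)=\infty$ when $\ell(x)=\infty$. From now on
let $\ell=\ell(x)<\infty$. For a sequence approaching $P$, put
\[
\eta_k=\max_a\left|\frac{\mu_k(a)}{s_k}-\mu(a)\right|,\qquad
D_k=\ln\frac{\max_yL_k(y)}{L_k(x)} .
\]
Then $\eta_k\to0$ and $\rho_k(x)=1-\exp(-D_k)$.

We first bound the shortfall from below. Some $y$ satisfies
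$\tau(x,y)=\ell<\tau(y,x)$. So there is a smallest margin $t>\ell$ of $P$, and
$x\notin\Schw(G_t)$. Let $T$ be an arborescence with root $x$ that attains
$L_k(x)$. Lemma~\ref{lem:reroot}(b), applied to $P$, gives a vertex $v$ that
reaches $x$ in $G_t$ and satisfies $\mu(T(v))<t$, that is, $\mu(T(v))\le\ell$.
Re-root $T$ along a simple path from $v$ to $x$ in $G_t$, and evaluate
\eqref{eq:gain} in $P^k$. By Lemma~\ref{lem:cost}, for all large $k$,
\[
D_k\ge c\bigl(s_k(\ell+\eta_k)\bigr)-(m-1)\,c\bigl(s_k(t-\eta_k)\bigr)
\ge\tfrac12\,\theta^{-s_k(\ell+\eta_k)} .
\]
Since $1-\exp(-d)\ge d/2$ for $0\le d\le1$, it follows that
\begin{equation}\label{eq:lower}
\rho_k(x)\ge\tfrac14\,\theta^{-s_k(\ell+\eta_k)} .
\end{equation}
This proves (ii) and $\ell^{ML}(x)\le\ell$.

If $\ell=0$, the bound $\rho_k(x)\le1$ gives both $\ell^{ML}(x)\ge\ell$ and
(iii). Let $\ell>0$. By Proposition~\ref{prop:levels}, there is a simple path
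in $G_\ell$ from $x$ to a Schulze winner $z$. Consider any sequence approaching
$P$ with $z\in F^{ML}(P^k)$ for all large $k$. Re-rooting an optimal
arborescence of $P^k$ with root $z$ along this path shows that, for large $k$,
\begin{equation}\label{eq:upper}
\rho_k(x)\le D_k\le(m-1)\,c\bigl(s_k(\ell-\eta_k)\bigr)
\le(m-1)\,\theta^{-s_k(\ell-\eta_k)} .
\end{equation}
Such a sequence exists by (i), so $\ell^{ML}(x)\ge\ell$. If $z$ is the only
Schulze winner, then by (ii) every sequence approaching $P$ is of this kind,
and \eqref{eq:lower} and \eqref{eq:upper} give (iii).
\end{proof}

\section{Condorcet's deletion rule and Kemeny--Young}\label{sec:condorcet}

If we maximize $\prod\pi(a)$ over linear orders, every pair of candidates
contributes one factor. The denominators in \eqref{eq:pi} are then irrelevant,
and we maximize $\sum\gamma(a)$. This is the Kemeny--Young rule. An
arborescence may leave a pair undecided, so the denominators matter, and its
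probability is governed by its weakest propositions.

In a passage highlighted by \citet{FGN2026}, \citet[pp.~clxx--clxxi]{Condorcet1785}
separates the whole system of propositions from the part that suffices to put
one candidate first. This suggests the following form of his deletion rule.
\begin{quote}
Examine the arcs of $\cN_M$ in increasing order of margin. Delete each arc,
unless the remaining arcs would contain no arborescence.
\end{quote}
Let $T^*$ be the set of arcs left at the end.

\begin{theorem}\label{thm:deletion}
Suppose that the $m(m-1)$ margins of $P$ are distinct. Then $T^*$ is an
arborescence, and its root is the only Schulze winner. If $P$ is
$\delta$-separated and $\theta^\delta\ge1+\sqrt2$, then $T^*$ is the unique most
probable arborescence. In particular, for $p\ge0.61$ and any $m$ and $n$,
\[
F^{SD}(P)=F^{Schulze}(P)=F^{ML}(P).
\]
\end{theorem}

\begin{proof}
No margin is zero, so the majority graph is a tournament and contains an
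arborescence. Hence $T^*$ contains one. Each arc of $T^*$ was indispensable when
it was examined, so $T^*$ equals that arborescence.

Let $T\ne T^*$ be another arborescence of the majority graph, and let $a$ be
the weakest arc that lies in exactly one of the two. If $a$ were in $T^*$, all
of $T$ would still have been present when $a$ was examined, and $a$ would have
been deleted. So $a\in T$.

Now assume $\delta$-separation and $\theta^\delta\ge1+\sqrt2$, which is
equivalent to $(1+\theta^{-\delta})^2\le2$. The $i$th weakest arc of
$T^*\setminus T$ has margin at least $\mu(a)+i\delta$, and hence cost at most
$2^{-i}c(a)$ by Lemma~\ref{lem:cost}. These costs sum to less than $c(a)$, so
$T^*$ is cheaper than $T$. By Lemma~\ref{lem:reroot}(c), $T^*$ is the unique
optimal arborescence.

Finally, drop these two assumptions, let $z$ be any Schulze winner, and take
$P^k$ from Lemma~\ref{lem:ballot}. For large $k$ the margins of $P^k$ are
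ordered as those of $P$, so the deletion rule returns the same $T^*$. By the
previous paragraph with $\delta=k$, it is optimal for $P^k$. Its root is
therefore $z$. The last statement is the case $\delta=2$, since $p\ge0.61$
implies $\theta^2>1+\sqrt2$.
\end{proof}

\section{A new algorithm: \textit{SuccessiveMerge}}\label{sec:merge}

We return to an arbitrary network $\cN$ with $m$ vertices and $e$ arcs. The
algorithm maintains a partition of $X$ into \emph{blocks}. Each block $S$
carries a number $\kappa(S)$ and has at most one \emph{chosen arc}, which enters
$S$. An arc entering $S$ is \emph{admissible} if it is a heaviest arc entering
$S$, or if its weight is at least $\kappa(S)$. The second alternative allows us
to replace large priority queues by unordered lists.

\medskip
\noindent\rule{\textwidth}{0.4pt}\\
{\sf Procedure} \textbf{SuccessiveMerge}$(\cN)$\\[-1.2ex]
\rule{\textwidth}{0.4pt}\\
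\textbf{Input}: A network $\cN=(G,w)$.\\
\textbf{Output}: The level of every candidate.
\begin{description}
\item[Step 1:] Add a directed cycle of weight-$0$ arcs through all vertices.
Make each vertex a block with $\kappa=\infty$.
\item[Step 2:] While there is more than one block, do the following.
\begin{description}
\item[Step 2a:] Take a block $S$ without a chosen arc. Choose an admissible arc
for it, and let $\lambda(S)$ be the weight of this arc.
\item[Step 2b:] If the chosen arcs now form a cycle on blocks
$C_1,\ldots,C_j$, replace these blocks by their union $S'$, which has no chosen
arc. Call them the \emph{children} of $S'$, and put
$\kappa(S')=\min_i\min\{\lambda(C_i),\kappa(C_i)\}$.
\end{description}
\item[Step 3:] For each $x$, let $X=S_0\supset\cdots\supset S_d=\{x\}$ be the
blocks that ever contained $x$. Return $\kappa(S_{i-1})$ for the least $i$ with
$\min\{\lambda(S_i),\kappa(S_i)\}>\kappa(S_{i-1})$, and $\infty$ if there is no
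such $i$.
\end{description}
\rule{\textwidth}{0.4pt}
\medskip

Between iterations, the chosen arcs form a forest on the current blocks. We call
its trees \emph{clusters}. Each cluster has exactly one block without a chosen
arc, its \emph{root block}. Step~1 makes the graph strongly connected, so
Step~2a is always possible. At most $2m-1$ blocks are ever formed, so the
procedure ends. The added arcs belong to no $G_t$, since $t>0$. We put
$\lambda(X)=0$.

In Example~\ref{ex:four}, the arcs of weights $14$, $8$ and $6$ form the block
$S=\{x_1,x_3,x_4\}$, with $\kappa(S)=6$ and $\lambda(S)=10$. Since
$\lambda(\{x_2\})=4$, we get $\kappa(X)=4$. Step~3 returns $4$ on $S$ and
$\infty$ at $x_2$.

\begin{theorem}\label{thm:linear}
For every network, and whatever choices are made in Step~2a, SuccessiveMerge
returns $\ell(x)$ for every $x$. If the arcs are given sorted by weight, it can
be implemented deterministically in ${\rm O}(m+e)$ time on a word RAM.
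\end{theorem}

The levels describe the Schulze winner set and all survival sets of
SuccessiveDicut. Integer weights bounded by a polynomial in $m+e$ can be radix
sorted in linear time, so for them the input need not be sorted. The proof rests
on the following lemma.

\begin{lemma}\label{lem:blocks}
For $t>0$, the maximal components of $G_t$ are exactly the blocks $S$, formed at
any time, with $\lambda(S)<t\le\kappa(S)$.
\end{lemma}

\begin{proof}
Note that $\kappa(S)$ is the minimum of $\lambda$ over the blocks strictly
contained in $S$. If $t\le\kappa(S)$, then $S$ is strongly connected in $G_t$,
by induction on $|S|$. Suppose also that $\lambda(S)<t$. Then either $S=X$, or
the chosen arc of $S$ is lighter than $\kappa(S)$ and is therefore a heaviest
arc entering $S$. In both cases no arc of $G_t$ enters $S$, so $S$ is a maximal
component.

Conversely, let $K$ be a maximal component of $G_t$. We first find a block
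$C\subseteq K$ with $\lambda(C)<t$. If $K=X$, take $C=X$. Otherwise take a
minimal block that meets both $K$ and $X\setminus K$. Each of its children lies
inside $K$ or outside $K$, and both kinds occur. So the chosen arc of some child
$C\subseteq K$ comes from outside $K$, which forces $\lambda(C)<t$.

Now let $C$ be minimal among the blocks in $K$ with $\lambda(C)<t$. Then
$\kappa(C)\ge t$. By the first paragraph $C$ is a maximal component, and so
$C=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Fix $x$ and use the notation of Step~3. We have
$0\le\kappa(S_0)\le\cdots\le\kappa(S_d)=\infty$ and
$\lambda(S_i)\ge\kappa(S_{i-1})$. If $0<t\le\kappa(S_0)$, then
$x\in\Schw(G_t)$ by Lemma~\ref{lem:blocks}. If
$\kappa(S_{i-1})<t\le\kappa(S_i)$, then $\kappa(S_j)<t$ for $j<i$ and
$\lambda(S_j)\ge t$ for $j>i$. In that case the lemma shows that
$x\notin\Schw(G_t)$ if and only if $t\le\lambda(S_i)$. Therefore
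\[
\{t>0\mid x\notin\Schw(G_t)\}
=\bigcup_{i=1}^d\bigl(\kappa(S_{i-1}),\,\min\{\lambda(S_i),\kappa(S_i)\}\bigr].
\]
Step~3 returns the infimum of this set, which is $\ell(x)$ by \eqref{eq:level}.

One downward traversal of the tree of blocks performs Step~3 for all $x$ in
${\rm O}(m)$ time. Appendix~\ref{app:proofs} implements Step~2 in
${\rm O}(m+e)$ time.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Truncated ballots}
When there are many candidates, voters usually rank only a few. Suppose that
voter $i$ ranks $k_i\ge1$ candidates strictly, prefers them to all the others,
and is indifferent among the others. Margins are defined as before. The network
$\cN_M$ may have $\Theta(m^2)$ arcs, but we need not construct it.

\begin{corollary}\label{cor:truncated}
From such ballots, all levels in $\cN_M$, and hence its Schulze winner set, can
be computed deterministically in ${\rm O}(m\log m+\sum_ik_i^2)$ time on a word
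RAM.
\end{corollary}

\begin{proof}
Let $d(x)$ be the number of ballots that list $x$. Call $x$ and $y$
\emph{neighbors} if some ballot lists both. Then $\mu(x,y)$ equals $d(x)-d(y)$
plus the margin among the ballots that list both. Arrange the candidates in a
row by increasing $d$. By radix sorting, we obtain the margins of all neighbors
and the neighbor lists in row order in ${\rm O}(m+\sum_ik_i^2)$ time.

We build a network $(G',w')$. It contains the arcs of $\cN_M$ between
neighbors. For each interval of the row whose length is a power of two, it has
an auxiliary vertex with arcs to the vertices of its two halves, or to its
candidate if the length is one. This is the usual sparse table \citep{BF2000},
of size ${\rm O}(m\log m)$.

For each $x$ and each integer $0\le j<d(x)$, the non-neighbors $y$ of $x$ with
$d(y)=j$ form a union of intervals. Their number is at most one plus the number
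of neighbors $y$ with $d(y)=j$. Since $\sum_xd(x)=\sum_ik_i$, there are
${\rm O}(\sum_ik_i^2)$ intervals in all. Write each as the union of two possibly
overlapping intervals of power-of-two length, and add arcs of weight $d(x)-j$
from $x$ to their vertices. Finally, process the auxiliary vertices by
decreasing length. Delete a vertex if no arc enters it. Otherwise give its
outgoing arcs the largest weight that enters it.

For $t>0$, a pair $(x,y)$ is an arc of $G_t$ if and only if $G'_t$ has a path
from $x$ to $y$ whose inner vertices, if any, are auxiliary. So reachability
among candidates is preserved. Moreover, an auxiliary vertex with an outgoing
arc in $G'_t$ is reachable in $G'_t$ from a candidate. Hence a candidate lies in
$\Schw(G'_t)$ if and only if it lies in $\Schw(G_t)$, and its level is preserved
by \eqref{eq:level}. The weights are integers at most $n$, so we can sort them
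by counting and apply Theorem~\ref{thm:linear}.
\end{proof}

\subsection{Scope of the results}
Our estimator compares candidates by their single most probable arborescence.
It does not add up the probabilities of different arborescences, and the prior
does not force the true comparisons to be transitive. When margins are tied,
Theorem~\ref{thm:threshold} asserts only an inclusion, and the whole Schulze
winner set is recovered through nearby electorates in Theorem~\ref{thm:main}.
We do not claim that the constant $1+\sqrt2$ in Theorem~\ref{thm:deletion} is
best possible. The linear time bound uses both sorted input and word operations.
We leave open whether it can be attained on sparse networks whose weights can
only be compared.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Toolkit from data structures}\label{app:tools}

Let $E=e+m$ be the number of arcs after Step~1. We use the standard word RAM
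with multiplication and with words of at least $\log_2E$ bits. A weight can be
copied or compared with another in constant time. We need three published
results, all deterministic.
\begin{enumerate}
\item[(T1)] A set of at most $\log_2E$ one-word integers can be maintained
under insertions, deletions and rank queries in ${\rm O}(1)$ time per operation
\citep{PT2014}.
\item[(T2)] Let a rooted forest on $\nu$ nodes be given in advance. An online
sequence of $q$ operations, each of which contracts a forest arc or finds the
contracted set containing a node, takes ${\rm O}(\nu+q)$ time \citep{GT1985}.
\item[(T3)] Any $q\ge\nu$ union and find operations on $\nu$ elements take
${\rm O}(q\,\alpha(q,\nu))$ time, where $\alpha$ is the inverse Ackermann
function \citep{Tarjan1975}. In particular, ${\rm O}(E)$ operations on
${\rm O}(E/\log\log E)$ elements take ${\rm O}(E)$ time.
\end{enumerate}

\section{Omitted proofs}\label{app:proofs}

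\begin{proof}[Proof of Proposition~\ref{prop:levels}]
Let $t_1<\cdots<t_k$ be the thresholds, and put $t_0=0$ and $t_{k+1}=\infty$.
Let $H_i$ be the graph after round $i$, where $H_0$ is the starting graph. Let
$U_i$ be its vertex set, and put $U_{-1}=X$. We claim that, for $t$ slightly
larger than $t_i$, the graph $H_i$ is a union of maximal components of $G_t$
and $U_i=U_{i-1}\cap\Schw(G_t)$.

For $i=0$ this is the definition. Assume it for $i$. For every $t>t_i$, no arc
of $G_t$ enters $U_i$. So the maximal components of $G_t$ that meet $U_i$ are
those of the induced subgraph $G_t[U_i]$. For $t_i<t\le t_{i+1}$ this subgraph
is $H_i$, and thus $U_i\subseteq\Schw(G_t)$. If $i<k$ and $t$ is slightly larger
than $t_{i+1}$, it is $H_i$ without its lightest arcs. This gives the claim for
$i+1$.

Hence each $x\in U_{i-1}\setminus U_i$ lies in $\Schw(G_t)$ for $0<t\le t_i$ but
not for $t$ slightly larger than $t_i$. Each $x\in U_k$ lies in $\Schw(G_t)$ for
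all $t>0$. By \eqref{eq:level}, $\ell^{SD}=\ell^{Schulze}$.

A nonempty vertex set that no arc enters contains a maximal component. So each
component of $H_i$ keeps a vertex through all later rounds, and therefore
contains a Schulze winner. If $\ell^{SD}(x)=t_{i+1}<\infty$, then $x$ lies in a
component of $H_i$. This component is strongly connected by arcs of weight at
least $t_{i+1}$, which proves the last statement.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:threshold}]
If \eqref{eq:threshold} fails, then $m\ge4$ and $(m-2)c(\delta)>c(0)$. Choose an
even integer $M\ge2\delta$ so large that
\[
C:=c(0)+c(\delta)+(m-3)c(M)<(m-1)c(\delta).
\]
On candidates $z_0,\ldots,z_{m-1}$, prescribe
\[
\mu(z_i,z_{i+1})=\delta,\qquad
\mu(z_0,z_j)=0\ \ (j\ge2),\qquad
\mu(z_j,z_i)=M\ \ (1\le i\le j-2).
\]
Every antisymmetric matrix of even integers is the margin matrix of a profile
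\citep{McGarvey1953,Debord1987}. The resulting profile is $\delta$-separated.
In its network, $z_0$ has no entering arc and reaches $r=z_{m-1}$, so $r$ is not
a Schulze winner.

The arcs $(r,z_i)$ for $0\le i\le m-3$, together with $(z_{m-3},z_{m-2})$, form
an arborescence with root $r$ and cost $C$. We show that no arborescence $T$ is
cheaper. If all arcs of $T$ have positive margin, then its root is $z_0$. A
positive arc raises the index by at most one, so $T$ is the path
$z_0\to\cdots\to z_{m-1}$, of cost $(m-1)c(\delta)>C$.

Otherwise $T$ has an arc $a$ of cost at least $c(0)$. Every arc entering $z_0$,
$z_{m-2}$ or $z_{m-1}$ costs at least $c(\delta)$. At least two arcs of $T$ are
of this kind, so one of them differs from $a$. The other $m-3$ arcs cost at
least $c(M)$ each. Thus $T$ costs at least $C$, and $r\in F^{ML}(P)$.
\end{proof}

\begin{proof}[Proof of the time bound in Theorem~\ref{thm:linear}]
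Number the arcs $1,\ldots,E$ by nonincreasing weight. We may assume that $E$
exceeds a suitable constant. Put $b=\lceil\log_2\log_2E\rceil$. The
\emph{volume} of a vertex set is the sum of its in-degrees. We carry out Step~2
in two phases.

\medskip\noindent\underline{Phase 1: making every cluster have volume at least $b$}.
While there is an unvisited vertex, start a new \emph{search} by visiting it. A
search keeps a stack of blocks and a store of arcs, both initially empty. The
top block has no chosen arc, and the chosen arc of every other block on the
stack has its tail in the next block up.

To \emph{visit} $v$, push $\{v\}$. If the vertices visited by this search now
have volume at least $b$, end the search. Otherwise store all arcs with head
$v$. As long as the search continues, remove the lowest-numbered stored arc
$(u,v)$ whose head is in the top block. If $u$ is in the top block, discard the
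arc. Otherwise choose it for the top block and proceed as follows.
\begin{itemize}
\item If $u$ is in a lower block of the stack, merge that block with all blocks
above it. This is Step~2b.
\item If $u$ is unvisited, visit it.
\item If $u$ was visited by an earlier search, end the search.
\end{itemize}
The last two cases create no cycle, because the arcs chosen in earlier searches
have both ends among the vertices of those searches.

While a search continues, its volume is less than $b\le E$. So the top block
differs from $X$, and some arc enters it. Every arc removed in this search lies
inside a block or is the chosen arc of a lower block. Hence all arcs entering
the top block are still stored. The required arc therefore exists, and each
chosen arc is a heaviest entering arc.

When a search ends, its vertices lie in one cluster. Either they have volume at
least $b$, or the cluster contains the vertices of an earlier search. By
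induction, every cluster has volume at least $b$ at the end of the phase. So at
most $E/b$ clusters remain.

To implement a search, give the stored arcs local indices $1,2,\ldots$ in order
of insertion. There are fewer than $b$ of them. The blocks on the stack are
intervals of the visiting order. Thus the stored arcs with head in the top block
are those whose local index is at least some $i$, which we record with the
block. Keep the local indices of the stored arcs in a list ordered by arc
number, packed into ${\rm O}(b\log b)$ bits. The position of a new arc in this
list is found by (T1). Inserting at a given position, and removing the first
entry that is at least $i$, are table lookups. The tables are built once, in
$2^{{\rm O}(b\log b)}={\rm o}(E)$ time.

The visiting time of $u$, compared with the starting times of the search and of
the top block, tells us which case applies. Popping blocks is charged to their
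merger, and emptying the store is charged to the insertions. Each vertex is
visited once, and each arc is stored at most once. So the phase takes
${\rm O}(E)$ time.

\medskip\noindent\underline{Phase 2: one sweep through the arcs}.
Give each block an empty list. \emph{Release} the arcs $1,\ldots,E$ in turn,
appending each to the list of the block that contains its head. After each
release, and as long as that head lies in a root block $S$ with a nonempty list,
remove any arc $(u,v)$ from this list. If $u\in S$, discard it. Otherwise choose
it for $S$. If $u$ lies in another cluster, the two clusters become one. If $u$
lies in the same cluster, follow the chosen arcs backwards from the block of $u$
to $S$, merge the blocks on this cycle, and concatenate their lists.

By induction, all root blocks have empty lists just before each release. Also,
every released arc that enters a root block is in its list. Indeed, a discarded
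arc lies inside a block, and a chosen arc lies inside a block by the time its
head is again in a root block.

Suppose that the arc $a$ has just been released and is chosen for $S$. Then no
earlier arc enters $S$, so $a$ is a heaviest arc entering $S$. Every block $S'$
formed before the next release strictly contains $S$, so $\kappa(S')\le w(a)$.
All released arcs have weight at least $w(a)$, so any of them that enters $S'$
is admissible. Hence all choices are admissible. At the end of the sweep no arc
enters a root block, so $X$ is the only block.

The phase takes ${\rm O}(E)$ time, apart from maintaining clusters and blocks
under ${\rm O}(E)$ queries that ask which one contains a given vertex. For the
clusters we apply (T3) to the at most $E/b$ clusters left by Phase~1.

For the blocks, let $\mathcal F$ be the forest of chosen arcs on the blocks left
by Phase~1. This forest, and the node and tree of every vertex, are found in
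${\rm O}(m)$ time. To merge a cycle, it suffices to unite along its chosen arcs
other than the one that closed it. Each of these is either an arc of
$\mathcal F$ or an arc that joined two clusters in Phase~2. There are fewer than
$E/b$ arcs of the second kind.

We contract arcs of the first kind by (T2), and call the contracted sets
\emph{pieces}. For an arc of the second kind, we give a new \emph{token} to each
of the two pieces at its ends that has none, and we unite their tokens by (T3).
When two pieces are contracted into one, it inherits a token if either had one,
and if both had one we unite the two tokens. Then every block is either a single
piece without a token or the union of the pieces whose tokens lie in one class.
So a block is identified by one query to (T2) and at most one to (T3). There are
at most $2E/b$ tokens, and the total time is ${\rm O}(E)$.
\end{proof}

\end{document}
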